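# Minimal entropy production in multipartite processes with strongly connected dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider multipartite processes in which a fixed directed network specifies which subsystems each rate matrix may depend on. Known lower bounds on the entropy production forced by such constraints rest on sets of subsystems that evolve autonomously, and they vanish if the network is strongly connected. I derive a bound for strongly connected networks of bounded degree, in terms of the number $b$ of seeds that a bootstrap percolation process needs to fill the network. If $b$ exceeds a multiple of the logarithm of the size $N$, then a generic distribution storing up to a constant times $b$ nats of free energy yields only $O(1)$ work, under any protocol of any duration. This determines its minimal entropy production to within an additive constant. By contrast, a connected network of reciprocal couplings can extract all but $O(1)$ of the free energy of every distribution. Explicit protocols show that the bound has the right order on several one-way lattices, where the worst-case dissipation scales as $N^{1/D}$. On random sparse networks it is extensive.

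---

*Introduction.—* Stochastic thermodynamics [1] often models a composite system as a multipartite process, in which each subsystem has its own rate matrix [2,3]. If that matrix can depend on only a few other subsystems, the system may be unable to use its own correlations. It then has a positive minimal entropy production (EP), called its Landauer loss.

This loss was first analyzed for isolated modules and circuits [4,5]. Wolpert [6] extended the analysis to interacting subsystems by using *communities*, which are sets of subsystems whose dynamics does not depend on anything outside them. Later bounds of this kind involve only the initial and final distributions [7]. Kolchinsky and Wolpert [8] bounded the accessible free energy under symmetry, modularity and coarse-graining constraints, and left constraints without such structure open. Recent work treats a prescribed synchronous update [9], a prescribed circuit [10], the upkeep of a steady state [11], or local control of limited duration [12].

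These results do not give the minimal EP of a network in which every subsystem can eventually influence every other. As an illustration, take a ring of bits, each of which observes its predecessor. The only community is the whole ring, so the bounds of [6,7] reduce to the second law. A protocol has unlimited time to pass information around the ring, and one might expect that it can make the EP negligible.

I show that it cannot. The ring has distributions with an extensive amount of free energy, of which no protocol extracts more than a constant. If each bit also observes its successor, all but a constant can be extracted from every distribution. The difference is detected by a bootstrap percolation process, which gives a lower bound for all strongly connected networks of bounded degree. To my knowledge this is the first bound for such networks that holds for all protocols of all durations.

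*Dependency networks and Landauer loss.—* Let $\mathcal N$ be a set of $N\ge2$ subsystems, or **sites**, each with state space $\mathbb Z_q$, $q\ge2$. Each site $v$ has a set $\mathrm{in}(v)\subseteq\mathcal N\setminus\{v\}$ of **in-neighbors**. In the notation of [6], its leaders are $r(v)=\{v\}\cup\mathrm{in}(v)$. If $u\in\mathrm{in}(v)$, there is a link $u\to v$, and $v$ is an **out-neighbor** of $u$. I write $\mathrm{in}(Z)$ and $\mathrm{out}(Z)$ for the sets of all in- and out-neighbors of sites in $Z$. The network has **degree** at most $d$ if every site has at most $d$ neighbors of each kind.

A **protocol** is a piecewise continuous rate matrix $K(t)=\sum_vK(v;t)$ on a bounded time interval. The term $K(v;t)$ changes only $x_v$, at rates that depend only on $x_{r(v)}$. Each rate vanishes together with its reverse, and their ratio is otherwise bounded. The bound on that ratio, the rates and the duration may all be chosen freely.

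I set $k_BT=1$. If a protocol takes the distribution $p$ to $p'$, its entropy flow (EF) and EP are

$$
Q=\int dt\sum_{x\ne x'}K^{x'}_x(t)\,p_{x'}(t)\ln\frac{K^{x'}_x(t)}{K^{x}_{x'}(t)},\qquad \sigma=S(p')-S(p)+Q .
$$

The **Landauer loss** of $p$ is the least EP needed to erase it:

$$
\mathcal L(p):=\lim_{\epsilon\downarrow0}\ \inf\{\sigma:\ p'_{(0,\dots,0)}\ge1-\epsilon\},\qquad \mathcal L^*:=\sup_p\mathcal L(p).
$$

Any two product distributions can be converted into one another quasistatically, so every product target gives the same value.

Write $F(p):=N\ln q-S(p)$ for the free energy of $p$ when all states have equal energy. Resetting each site in isolation shows that

$$
\mathcal L(p)\le\sum_vS(X_v)-S(X)\le F(p).\tag{1}
$$

Any protocol from $p$ to $p'$ therefore obeys $\mathcal L(p)\le\sigma+F(p')$, which rearranges to

$$
-Q\le F(p)-\mathcal L(p).\tag{2}
$$

The left side is the extracted work, if the energy function starts and ends flat. Erasing and then slowly randomizing approaches equality. So $\mathcal L(p)$ is also the part of the free energy that the network cannot access.

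*EP bounds from bootstrap percolation.—* Starting from a set $S$ of sites, repeatedly add any site that has both an in-neighbor and an out-neighbor in the current set. These two neighbors may coincide. Call the result the **closure** $\mathrm{cl}(S)$. This is a directed form of bootstrap percolation [13]. Define the **seed number** of the network as

$$
b:=\min\{|S|:\mathrm{cl}(S)=\mathcal N\}.
$$

Intuitively, a site can be overwritten reversibly only if an out-neighbor has saved its value and an in-neighbor can tell it what that value is. A site that lacks either kind of help has to be paid for.

**Theorem 1.** *For all $d$ and $q$ there are constants $A,c>0$ with the following property. Take any strongly connected network of degree at most $d$ with $b\ge A\ln N$, and any $\theta\in[0,cb]$. Form a set $\mathcal C$ by keeping each joint state independently with probability $e^{-\theta}$, and let $p$ be uniform on $\mathcal C$. With probability at least $1-e^{-N}$, we have $|F(p)-\theta|\le\ln2$ and*

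$$
F(p)-A\ \le\ \mathcal L(p)\ \le\ F(p).\tag{3}
$$

*In particular, $\mathcal L^*\ge cb-A-\ln2$.*

This is the main result of the paper. By Eq. (2), no protocol extracts more than $A$ units of work from $p$, even one designed with full knowledge of $p$. By Eq. (1), the network outperforms $N$ uncoupled sites by at most a constant.

The proof, in Appendices A–D, uses communities that exist only temporarily and depend on the protocol. A protocol must act on every site, and the order in which it does so selects a percolating set of at least $b$ seeds. I stop the protocol after a small fraction of them, while many sites are still neither changed nor read, and run it backward. The backward run rarely returns to the original state, because each seed gives it a chance to fail. It also rarely reaches another state of $\mathcal C$, because the unread sites act as a checksum. The forward run must therefore have been irreversible.

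*Protocols with small EP.—* Call a link **reciprocal** if its reverse is also a link. A site outside a set $H$ is **attached** to $H$ if it has an in-neighbor and an out-neighbor in $H$. A **tour** of width $h$ is a sequence of at least two $h$-element sets $H_1,H_2,\dots$ that cover $\mathcal N$, each inducing a strongly connected subnetwork, such that:

- consecutive sets differ by the exchange of one site, with the entering site attached to the old set and the leaving site attached to the new one;
- at least five sites are attached to both of any two consecutive sets.

**Theorem 2.** *(a) If the reciprocal links connect all of $\mathcal N$, then $\mathcal L^*\le6\ln q$. (b) If the network has a tour of width $h$, then $\mathcal L^*\le(h+5)\ln q$.*

The protocols pay to reset a few sites and then move those blank sites through the network, using them as a reversible computer (Appendix E).

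*Examples.—* The two theorems determine the order of the worst-case loss for the following networks (Appendix F). All lattices have side $n$ and periodic boundaries. The constants may depend on $q$, $d$, $D$ and $\epsilon$.

| Network | $\mathcal L^*$ |
|---|---|
| Any connected network of reciprocal links | $O(1)$ |
| One-way triangular lattice: $x\to x+e_1,\ x+e_2,\ x-e_1-e_2$ | $O(1)$ |
| One-way hypercubic lattice in $D$ dimensions: $x\to x+e_i$ | $\Theta(N^{1/D})$ |
| Square lattice in which every plaquette is a directed loop | $\Theta(N^{1/2})$ |
| Strongly connected, with bounded degree and at most $(2-\epsilon)N$ links | $\Theta(N)$ |
| In-neighbors given by $d\ge2$ random permutations (with high probability) | $\Theta(N)$ |

All of these networks have the same trivial community structure. The fourth row shows that short feedback loops do not keep the loss bounded, since every link there lies on a loop of length four. The second row shows that reciprocity is not necessary for a bounded loss.

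On the lattices in the third and fourth rows with $D\geq 2$, there is a crossover at $\theta$ of order $n$. Well below it, only $O(1)$ of the free energy of a generic distribution is accessible. Well above it, nearly all of the free energy is accessible.

*Discussion.—* Landauer loss does not require any part of a system to be cut off from the rest. It also arises when information can travel everywhere but the sites along the way have no room to carry it. Indeed, the protocols of Theorem 2 have vanishing EP if the required sites are blank at the outset. A different infection process gives a sufficient condition for controlling quantum spin networks [14]. Here percolation gives an obstruction instead, with a quantitative cost.

Several questions remain. I do not claim that $\mathcal L^*$ is of order $b$ for every network, and Theorem 1 says nothing when $b<A\ln N$. Its distributions are random, and it would be useful to treat Gibbs states of short-range interactions. Finally, the protocols of Theorem 2 can take exponentially many steps, so the loss under a time limit may be larger.

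## Appendix A: From protocols to programs

A **gate** on $W\subseteq\mathcal N$ consists of a target $v\in W$, a pattern $a$ of states on $\mathrm{in}(v)\cap W$, two states $s\ne s'$, and a strictly positive distribution $\pi$ on $\{s,s'\}$. The gate **fires** if the pattern is matched and $x_v\in\{s,s'\}$. It then resamples $x_v$ from $\pi$. Otherwise it does nothing. Whether it fired can be read from either the state before it or the state after it.

A **program** is a fixed sequence of $T$ gates, with targets $v_j$ and distributions $\pi_j$. A **trajectory** is any sequence $\Gamma=(x^0,\dots,x^T)$ that the program can generate from some $x^0\in\mathbb Z_q^W$. Let $o_j:=x^{j-1}_{v_j}$ be the old value at gate $j$, and define

$$
w^+(\Gamma):=\prod_{j\text{ fires}}\pi_j(x^j_{v_j}),\qquad w^-(\Gamma):=\prod_{j\text{ fires}}\pi_j(o_j).
$$

The weight $w^+$ sums to one over trajectories with a given start. The weight $w^-$ sums to one over trajectories with a given end.

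Given an initial distribution, let $P$ be the law of $\Gamma$. The stochastic EP is

$$
\Lambda:=\ln\frac{P(\Gamma\mid x^T)}{w^-(\Gamma)}=\ln\frac{P(x^0)}{P(x^T)}+\ln\frac{w^+(\Gamma)}{w^-(\Gamma)}.
$$

I repeatedly use the integral fluctuation theorem in the following form [1]. Suppose $Y$ is the logarithm of the ratio of a true conditional probability to some other normalized one. Then $\langle e^{-Y}\rangle\le1$, and so

$$
\langle Y\rangle\ge0,\qquad P(Y<-t)\le e^{-t}\quad\text{for all real }t.\tag{A1}
$$

**Lemma 3.** *Every protocol is a mixture of programs on $\mathcal N$, chosen independently of the initial state. Its EP is at least the average of $\langle\Lambda\rangle$ over that mixture.*

*Proof.* Use the standard Poisson construction of a jump process. For each $(v,a,\{s,s'\})$, let $k_+(t)$ and $k_-(t)$ be the rates of $s\to s'$ and $s'\to s$. Apply the gate with $\pi(s')=k_+/(k_++k_-)$ at the times of an independent Poisson process of intensity $k_++k_-$. This reproduces the master equation, and the Poisson times specify a program.

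Each jump contributes the logarithm of its rate ratio to $\ln(w^+/w^-)$, so the overall mean of that quantity is $Q$. By concavity, $S(p')$ is at least the average of the final entropies of the programs. ∎

## Appendix B: Closures and random sets

Throughout Appendices B–D, the network is strongly connected and has degree at most $d$.

**Lemma 4.** *Let $Z\subseteq\mathrm{cl}(S)$. Then at least $b-|S|$ sites lie outside $Z\cup\mathrm{in}(Z)$. The same holds for $Z\cup\mathrm{out}(Z)$.*

*Proof.* Let $R$ be the complement of $Z\cup\mathrm{in}(Z)$, and let $Y=\mathrm{cl}(S\cup R)$, which is nonempty and contains $Z$. If $Y\ne\mathcal N$, strong connectivity gives a site $v\notin Y$ with an in-neighbor in $Y$. This site lies in $\mathrm{in}(Z)$, so it also has an out-neighbor in $Y$, a contradiction. Hence $|S|+|R|\ge b$. Reversing all links gives the second claim. ∎

Put $\rho=e^{-\theta}$. For $R\subseteq\mathcal N$ and $y\in\mathbb Z_q^{\mathcal N\setminus R}$, define the fiber $\mathcal C_y:=\{z\in\mathbb Z_q^R:(y,z)\in\mathcal C\}$.

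**Lemma 5.** *Suppose $\theta\le(b/8)\ln q$ and $b\ge A\ln N$, with $A$ large enough. With probability at least $1-e^{-N}$, for all $R$ with $|R|\ge b/2$ and all $y$ and $y'\ne y$,*

$$
\tfrac12\rho\,q^{|R|}\le|\mathcal C_y|\le2\rho\,q^{|R|},\qquad|\mathcal C_y\cap\mathcal C_{y'}|\le2\rho^2q^{|R|}.\tag{B1}
$$

*Proof.* Each count is binomial with mean at least $\rho^2q^{b/2}\ge q^{b/4}$. By the Chernoff bound, each inequality fails with probability at most $\exp(-q^{b/4}/8)$. There are at most $3\cdot2^Nq^{2N}$ inequalities. ∎

From now on $\mathcal C$ is any set satisfying (B1). Taking $R=\mathcal N$ gives $|F(p)-\theta|\le\ln2$.

## Appendix C: The seeds of a program

Fix a program on $W$, and set $Z_0=\emptyset$. Call gate $j$ **seeding** if neither $v_j$ nor any of its in-neighbors lies in $Z_{j-1}$. In that case $v_j$ is a **seed**, and $Z_j$ is the closure of $Z_{j-1}\cup\{v_j\}$ in the subnetwork induced on $W$. Otherwise $Z_j=Z_{j-1}$.

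Call gate $j$ **early** if $v_j\notin Z_j$. Its target then has an in-neighbor in $Z_j$. Since each $Z_j$ is closed within $W$, we have:

$$
\text{if an early gate }i\text{ has target }u\in\mathrm{in}(Z_\tau),\text{ then }\tau>i\text{ and }u\in Z_\tau.\tag{C1}
$$

Indeed, $u$ has both an in-neighbor and an out-neighbor in $Z_{\max(i,\tau)}$, and $u\notin Z_i$.

Define $\omega_\tau:=Z_\tau\cup(\mathrm{in}(Z_\tau)\cap W)$. By (C1), no site of $\omega_\tau\setminus Z_\tau$ is the target of an early gate. Nor is such a site the target of any other gate among the first $\tau$. So $\omega_\tau$ evolves autonomously through gate $\tau$: it is a community for that part of the program.

**Residual programs.** Let $\omega=\omega_T$. Given the trajectory of $\omega$, the sites in $W\setminus\omega$ run a **residual program**. It consists of the gates with targets in $W\setminus\omega$ whose patterns are matched on $\omega$, with those patterns restricted to $W\setminus\omega$.

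All of these gates are early, so each target has an in-neighbor in $\omega$. The maximal number of in-neighbors that a target has in the underlying set therefore drops by at least one. Repeating the construction, we reach an empty program after at most $d+1$ rounds.

Let $\mathrm{seeds}(\Gamma)$ be the set of seeds from all rounds, and let $R(\Gamma)$ be the set of sites left at the end. By induction on the number of rounds:

- $W\setminus R(\Gamma)\subseteq Z\cup\mathrm{in}(Z)$, where $Z=\mathrm{cl}(\mathrm{seeds}(\Gamma))$.
- $\Gamma$ is constant on $R(\Gamma)$. Changing those constant values gives another trajectory, with the same $w^\pm$, the same seeds and the same $R$.

**Marked gates.** Suppose now that the program has exactly $k$ seeding gates, $j_1<\dots<j_k=T$. Let **group** $m$ consist of the early gates with targets in $Z_{j_m}\setminus Z_{j_m-1}$. These gates come before $j_m$. The remaining early gates form group $k+1$.

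Put $\Omega_m:=\omega_{j_m-1}$. By (C1), the targets in group $m$ lie outside $\Omega_m$. For $m\le k$, let $J_m$ be the first gate in group $m$ whose pattern is matched on $\Omega_m$ when it is applied, if there is one. The trajectory of $\Omega_m$ through gate $j_m-1$ determines $J_m$. No gate of group $m$ fires before $J_m$, and none fires at all if $J_m$ does not exist.

**Mark** all the gates $j_m$ and $J_m$. A seeding gate is the first gate on its target, and $J_m$ is preceded on its target only by gates of group $m$. So at every marked gate the old value equals the initial value. Let $G(\Gamma)$ be the number of marked gates that fire with $\pi_j(o_j)\le1/2$. It is a function of the trajectory of $\omega_T$.

**Lemma 6.** *(a) For all $x,x'$, the sum of $w^-(\Gamma)\,2^{G(\Gamma)}$ over trajectories from $x$ to $x'$ is at most one.*

*(b) There is $\gamma>0$, depending only on $d$ and $q$, such that $P(G<\gamma k)\le2e^{-\gamma k}$ if $x^0$ is uniform on $\mathbb Z_q^W$.*

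*Proof of (a).* A trajectory ending at $x'$ is specified by its old values. List the gates in the following order: all gates that are not early, then group 1, then group 2, and so on. Within each of these blocks, go backward in time.

I claim that the old values listed before gate $j$ determine $x^j$ on $r(v_j)\cap W$. The value $x^j_u$ equals $o_i$ for the first gate $i>j$ with target $u$, or $x'_u$ if there is no such gate. So it suffices to show that $i$ is listed before $j$. There are three cases.

- If $i$ is not early, this is immediate.
- If $i$ is early and $u=v_j$, then $j$ is early and in the same group.
- If $i$ is early and $u\in\mathrm{in}(v_j)$, then (C1) shows that $v_j\in Z_\tau$ forces $\tau>i$ and $u\in Z_\tau$. So $j$ is early, and its group is no earlier than that of $i$.

In addition, every gate with a target in $\Omega_m$ is listed before group $m$. Thus the previously listed values determine both whether gate $j$ fires and whether it is marked.

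Now generate the old values in the listed order. If gate $j$ does not fire, $o_j$ is forced. If it fires and is unmarked, draw $o_j$ from $\pi_j$. If it fires and is marked, set $o_j=x_{v_j}$. Each trajectory from $x$ to $x'$ is generated with probability $\prod\pi_j(o_j)$, where the product is over the unmarked gates that fire. This is at least $w^-2^G$, and these probabilities sum to at most one.

*Proof of (b).* Let $v$ be the target of $j_m$ or of $J_m$, and let $u\in r(v)\cap W$ lie outside $Z_{j_m-1}$. Any gate on $u$ before $j_m$ is early. It belongs to group $m$, by (C1) if $u\ne v$. So $u$ keeps its initial value until gate $J_m$ is applied, or until gate $j_m$ is applied if $J_m$ does not exist.

Put $\kappa=q^{-d-1}$. Let $M$ be the number of $m$ for which $J_m$ exists. Let $\alpha_m$ indicate that $J_m$ exists and contributes to $G$.

Condition on the trajectory of $\Omega_m$ through gate $j_m-1$. This determines $J_m$ and $\alpha_1,\dots,\alpha_{m-1}$, and it leaves $x^0$ uniform outside $\Omega_m$. If $J_m$ exists, one assignment of at most $d+1$ of those uniform coordinates makes $\alpha_m=1$. This has probability at least $\kappa$. With $\ell=\lceil k/(d+1)^2\rceil$, Azuma's inequality [15] gives

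$$
G\ \ge\ \sum_m\alpha_m\ \ge\ \kappa M-\kappa^2\ell/8,\tag{C2}
$$

except with probability $\exp(-\kappa^4\ell^2/(128k))$.

Each set $r(v)$ meets at most $(d+1)^2$ such sets, counting itself. So we can select $\ell$ of the seeds with pairwise disjoint $r(v)$. For each selected $m$, let $\beta_m$ indicate that $x^0$ matches the pattern of gate $j_m$, with the target in a fixed state of the pair for which $\pi_{j_m}\le1/2$. The $\beta_m$ are independent, with means at least $\kappa$.

No site of $r(v_{j_m})$ lies in $Z_{j_m-1}$. So if $\beta_m=1$ and $J_m$ does not exist, then gate $j_m$ contributes to $G$. Hoeffding's inequality [15] gives

$$
G\ \ge\ \sum_m\beta_m-M\ \ge\ \kappa\ell/2-M,\tag{C3}
$$

except with probability $e^{-\kappa^2\ell/2}$.

Use (C2) if $M>\kappa\ell/4$, and (C3) otherwise. In either case $G\ge\kappa^2\ell/8$. So $\gamma=\kappa^4/(128(d+1)^4)$ suffices. ∎

## Appendix D: Proof of Theorem 1

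Set $k=\lfloor b/(4(d+1))\rfloor$. Choose $A$ large enough that $k\ge1$. Choose $c$ small enough that $\theta\le cb$ implies both $\theta\le\gamma k\ln2$ and $\theta\le(b/8)\ln q$.

A **stage of order** $e\in\{-1,0,\dots,d\}$ consists of sets $S,W\subseteq\mathcal N$, a state $y$ of $\mathcal N\setminus W$, and a program on $W$, such that:

- $|S|\le(d-e)k$;
- $\mathcal N\setminus W\subseteq\mathrm{cl}(S)\cup\mathrm{in}(\mathrm{cl}(S))$;
- every target has at most $e$ in-neighbors in $W$, so the program is empty if $e=-1$.

The initial state of a stage is uniform on $\mathcal C_y$. By Lemma 4, $|W|\ge b/2$, so (B1) applies to this fiber.

Call an event $E$ **costly** if

$$
P(E,\ \Lambda<\theta-t)\le B\,e^{-t/B}\quad\text{for all }t\ge0,
$$

with a constant $B$ that depends only on $d$ and $q$. The following rules preserve this property. I apply them a number of times that is bounded in terms of $d$.

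1. The union of two costly events is costly.
2. An event of probability at most $8e^{-\theta}$ is costly. By (A1), the probability in question is at most $\min(8e^{-\theta},e^{\theta-t})\le\sqrt8\,e^{-t/2}$.
3. Suppose $\Lambda-\Lambda'$ obeys (A1) and $E$ is costly with $\Lambda'$ in place of $\Lambda$. Then $E$ is costly. This is because $\Lambda<\theta-t$ implies that either $\Lambda'<\theta-t/2$ or $\Lambda-\Lambda'<-t/2$.

Rule 3 applies in two situations. First, let $\Lambda'$ be the stochastic EP of the first $\tau$ gates. By the Markov property, $\Lambda-\Lambda'$ is the stochastic EP of the remaining gates.

Second, let $\Lambda'$ be the stochastic EP of the residual program, computed conditionally on the trajectory $\Gamma_\omega$ of $\omega$. Then

$$
\Lambda-\Lambda'=\ln\frac{P(\Gamma_\omega\mid x^T)}{w^-(\Gamma_\omega)},
$$

where the denominator includes only gates with targets in $\omega$. It is normalized because $\omega$ is a community. This is a trajectory-level counterpart of the community decomposition of [6], and is in the spirit of the fluctuation theorems of [3].

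**Lemma 7.** *In any stage of order $e$, the event $|\mathrm{seeds}(\Gamma)|>(e+1)k$ is costly.*

*Proof.* The event is empty for $e=-1$. Proceed by induction on $e$.

Suppose first that the program has at most $k$ seeding gates. Add their targets to $S$ and condition on $\Gamma_\omega$. Since $\omega$ is a community, the initial state of $W\setminus\omega$ is then uniform on the fiber over $(y,x^0_\omega)$. So the residual program forms a stage of order $e-1$. By induction and rule 3, the event that it yields more than $ek$ seeds is costly. This proves the lemma in this case.

Otherwise, truncate the program at its $k$-th seeding gate. By rule 3, it suffices to show that the *sure* event is costly for the truncated program. For that program, define

$$
\mathcal E:=\{\Gamma:\ x^0\in\mathcal C_y,\ \ |\mathrm{seeds}(\Gamma)|\le(e+1)k,\ \ G(\Gamma)\ge\gamma k\}.
$$

*The complement of $\mathcal E$ is costly.* The first condition holds surely, and the failure of the second is costly by the preceding case. For the third, Lemma 4 gives $|W\setminus\omega|\ge b/2$. By (B1), the distribution of $x^0_\omega$ is then at most four times the uniform one. Since $G$ depends only on $\Gamma_\omega$, Lemma 6(b) gives $P(G<\gamma k)\le8e^{-\gamma k}\le8e^{-\theta}$. Apply rule 2.

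*The event $\mathcal E$ is costly.* Run the program forward and then backward. This defines a probability distribution

$$
\nu(\Gamma,\Gamma'):=P(\Gamma)\,w^-(\Gamma')
$$

on pairs of trajectories with the same final state. I claim that

$$
\nu(\mathcal E\times\mathcal E)\le5e^{-\theta}.\tag{D1}
$$

By Lemma 6(a), the pairs in $\mathcal E\times\mathcal E$ with the same initial state contribute at most $2^{-\gamma k}\le e^{-\theta}$.

Now consider all pairs with different initial states in which each trajectory has at most $(e+1)k$ seeds. Put $R=R(\Gamma)\cap R(\Gamma')$. Applying Lemma 4 to $S\cup\mathrm{seeds}(\Gamma)\cup\mathrm{seeds}(\Gamma')$ gives

$$
|R|\ge b-(d-e)k-2(e+1)k\ge b/2 .
$$

Both trajectories take the same constant value $z$ on $R$. Varying $z$ partitions these pairs into classes, on each of which $R$ and $w^+(\Gamma)w^-(\Gamma')$ are constant.

Within a class, the two initial states, extended by $y$, have the form $(y_1,z)$ and $(y_2,z)$ with fixed $y_1\ne y_2$. The weight $\nu$ is constant on $z\in\mathcal C_{y_1}$ and zero elsewhere. Membership of $\Gamma'$ in $\mathcal E$ requires $z\in\mathcal C_{y_2}$. By (B1), this retains a fraction at most

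$$
\frac{|\mathcal C_{y_1}\cap\mathcal C_{y_2}|}{|\mathcal C_{y_1}|}\le4e^{-\theta}
$$

of the weight of the class. Summing over classes establishes (D1).

Finally, let $\mathcal E_t=\mathcal E\cap\{\Lambda<\theta-t\}$. For $\Gamma'\in\mathcal E_t$ we have $P(\Gamma'\mid x^T)\le e^{\theta-t}w^-(\Gamma')$. By Jensen's inequality,

$$
P(\mathcal E_t)^2\le\big\langle P(\mathcal E_t\mid x^T)^2\big\rangle\le e^{\theta-t}\,\nu(\mathcal E\times\mathcal E)\le5e^{-t}.
$$

So $\mathcal E$ is costly, and rule 1 completes the proof. ∎

*Proof of Theorem 1.* A program on $\mathcal N$ started from $p$ is a stage of order $d$, with $S=\emptyset$. Suppose that it targets every site. Then $Z_T\cup\mathrm{out}(Z_T)=\mathcal N$, so by Lemma 4 it has at least $b>(d+1)k$ seeds. By Lemma 7 the sure event is costly. Hence

$$
\langle\Lambda\rangle\ge\theta-\int_0^\infty P(\Lambda<\theta-t)\,dt\ge\theta-B^2 .
$$

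If a program never targets some site $v$, it fails to erase with probability at least $p(x_v\ne0)$. By (B1) with $R=\mathcal N\setminus\{v\}$, this is at least $1/8$. So in a protocol with error at most $\epsilon$, such programs have total probability at most $8\epsilon$. They still obey $\langle\Lambda\rangle\ge0$.

Lemma 3 now gives $\sigma\ge(1-8\epsilon)\max(\theta-B^2,0)$. Letting $\epsilon\to0$ gives $\mathcal L(p)\ge F(p)-\ln2-B^2$. Enlarge $A$ if necessary. The upper bound is Eq. (1). ∎

## Appendix E: Proof of Theorem 2

Call a transformation of distributions **free** if protocols achieve it with arbitrarily small error and EP. The EP and the final distribution of a fixed protocol are continuous in the initial distribution. So a finite sequence of free transformations is free.

Fix a site $v$, a pattern $a$ on $\mathrm{in}(v)$, and a set $U$ of states. Suppose that, given $x_{\mathrm{in}(v)}=a$ and $x_v\in U$, the state $x_v$ is independent of all other sites. Then its conditional distribution on $U$ can be changed freely. To do this, let it relax to each of a finely spaced sequence of strictly positive distributions, starting near its current one. The EP is a sum of relative entropies between consecutive terms, which tends to zero.

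Applied to the marginal of $x_v$ with no pattern, the same procedure resets $v$ at cost $I(X_v;X_{-v})\le\ln q$. Summing these costs over successive sites gives Eq. (1).

I use two special cases, of the kind considered in [16]:

- **(M1)** If $x_v$ is a function of its in-neighbors on the support, it can be freely replaced by any other function of them.
- **(M2)** If no state in the support has $x_{\mathrm{in}(v)}=a$ and $x_v=s'$, then $x_v$ can be freely moved from $s$ to $s'$ under the pattern $a$.

**Erasing with five work registers.** Reset $h+5$ sites, at cost at most $(h+5)\ln q$. Reserve $h$ of the blanks for moving information. Regard the contents of the other sites as movable registers: five blank work registers $z_1,\dots,z_5$, and the data registers. Suppose that any data register can be brought together with the work registers, so that the following operations and their inverses are free:

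1. writing a function of two of these registers into a third that is blank;
2. presenting $z_1$ at an in-neighbor of the data register, with the reserved sites holding only functions of $z_1$.

I claim that the data can then be erased freely. For a data register $x$, a function $f$, and distinct $i,j\le3$, we can perform $z_i\mathrel{+}=z_jf(x)$ as follows. Write $z_4=z_jf(x)$ and $z_5=z_i+z_4$. Clear $z_i$, which equals $z_5-z_4$. Copy $z_5$ to $z_i$, and then clear $z_5$ and $z_4$.

Products are obtained by the construction of Ben-Or and Cleve [17]. The sequence

$$
z_1\mathrel{+}=z_2g,\qquad z_2\mathrel{+}=z_3f,\qquad z_1\mathrel{-}=z_2g,\qquad z_2\mathrel{-}=z_3f
$$

has the net effect $z_1\mathrel{-}=z_3fg$, and the indices and signs may be varied. By induction we can multiply any number of single-register functions. Starting from $z_3=1$, we can therefore set $z_1$ to the indicator that all data registers other than $x$ have a given joint value $y$.

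On the event $z_1=1$, everything other than $x$ is deterministic. So operation 2 lets us reset $x$ freely on that event. Then uncompute $z_1$, as in [18]. Repeating this for every $y$, and then for every data register, erases the system.

**Proof of (a).** Take $h=1$, and assume $N\ge7$, since otherwise the claim is trivial. Use only a spanning tree of reciprocal links. By (M1), the reserved blank can trade places with any neighbor.

Let $u$ and $v$ be two neighbors of the blank site $m$. The following steps transpose the values $s$ and $s'$ of $x_v$ when $x_u=a$, and do nothing otherwise.

1. If $x_u=a$ and $x_v=s'$, move $x_m$ from 0 to 1.
2. If $x_m=1$, move $x_v$ from $s'$ to $s$.
3. If $x_u\ne a$, move $x_m$ from 0 to 1.
4. If $x_m=0$, move $x_v$ from $s$ to $s'$.
5. Reset $x_m$, which now indicates that $x_u\ne a$ or $x_v=s$.

Steps 1–4 are instances of (M2), and step 5 is an instance of (M1). So any permutation of $x_v$ controlled by $x_u$ is free, and likewise with $u$ and $v$ exchanged. Three such permutations swap the two registers:

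$$
(x_u,x_v)\to(x_u,x_u+x_v)\to(x_v,x_u+x_v)\to(x_v,x_u).
$$

Root the tree at the blank. Any two children of the root can be swapped. Any other site can be swapped with its parent, by sliding the blank down to that parent, swapping across it, and sliding it back. These transpositions generate all arrangements of the registers, wherever the blank is placed.

Operation 1 is (M1) on a path of three sites, with the output register in the middle. Operation 2 only requires placing two registers side by side. ∎

**Proof of (b).** Let $H$ be blank and strongly connected, and let $x$, $x'$, $z$ be registers at sites attached to $H$. Choose out-neighbors $u,u'\in H$ of the sites of $x,x'$.

Copy $x$ along a simple path in $H$ from $u$ toward $u'$, and write $f(x,x')$ at $u'$. If $u=u'$, write it there directly. Clear the rest of the path in reverse order. Then copy $f(x,x')$ along a simple path in $H$ to an in-neighbor of the site of $z$. Every step is an instance of (M1) and can be undone.

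This provides operations 1 and 2 among attached sites. Using the blank register $z_5$, it also lets us permute the registers at attached sites arbitrarily.

Start with $H_1$ blank and the work registers attached to it. To advance from $H_i$ to $H_{i+1}$, first place the work registers on five sites attached to both sets. The union $H_i\cup H_{i+1}$ is strongly connected. Copy the register at the entering site to all of this union, along a spanning tree directed away from that site. Then clear every copy except the one at the leaving site, leaves first, along a spanning tree directed away from the leaving site.

A register is not moved before its site is attached to the current set, and every site outside $H_1$ is attached to some $H_i$. So we can advance until any chosen data register is attached, operate on it, and retrace our steps. ∎

## Appendix F: Bounds for the examples

In each case where a lower bound is claimed, $b$ grows as a power of $N$, so Theorem 1 applies for large $N$. Take $n\ge9$ for the lattices.

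**Hypercubic lattice.** Let the level of $x$ be $\sum_ix_i \bmod n$. Every link raises the level by one. If two consecutive levels contain no seed, the closure never enters either of them. So $b\ge n/2$.

For $D=1$, use $\mathcal L^*\le N\ln q$. For $D\ge2$, put $\mathbf 1=\sum_ie_i$. Consider the loops through $x,x+\mathbf 1,\dots,x+(n-1)\mathbf 1$ that use each unit step once in each of their $n$ segments. Each is a simple directed cycle with $Dn$ sites.

Interchanging two consecutive steps of one segment is a valid exchange, and each of the other $n-1$ segments supplies a site attached to both loops. If all segments use the same order of steps, beginning with $e_i$, the loop is also of this form with base point $x+e_i$. So these exchanges reach every site and give a tour of width $Dn$.

**Square lattice with directed plaquettes.** Let $n$ be even. Sites with $x_1+x_2$ even observe their two horizontal neighbors, and the other sites observe their two vertical neighbors. Each site has either both in-neighbors or both out-neighbors in its own row. So every row needs a seed, and $b\ge n$.

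Let $\Delta_j=\{x:x_1-x_2=j \bmod n\}$. The set $\Delta_j\cup\Delta_{j+1}$ is a directed cycle, and all sites of $\Delta_{j-1}$ and $\Delta_{j+2}$ are attached to it. Start from $\Delta_{j-1}\cup\Delta_j\cup\Delta_{j+1}$, and exchange the sites of $\Delta_{j-1}$ for those of $\Delta_{j+2}$ one at a time. Each exchange leaves $n-1$ common attached sites. Repeating this gives a tour of width $3n$.

**Triangular lattice.** Each unit square consists of two directed triangles, so every rectangle with at least two rows and two columns is strongly connected. Start from $\{0,\dots,6\}^2$. For $j=6,5,\dots,0$, exchange $(0,j)$ for $(7,j)$.

The entering site has in-neighbor $(6,j)$ and out-neighbor $(6,j-1)$, or $(7,1)$ if $j=0$. The leaving site has out-neighbor $(1,j)$ and in-neighbor $(1,j+1)$, or $(0,5)$ if $j=6$. Each intermediate set is therefore strongly connected, being obtained from $\{1,\dots,6\}\times\{0,\dots,6\}$ by adding attached sites. The five sites $(2,7),\dots,(6,7)$ stay attached throughout.

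This translates the square by $e_1$, and by symmetry we can translate it by $e_2$. So there is a tour of width 49.

**Sparse and random networks.** Each site added in forming a closure has two links to sites already present. So a network with at most $(2-\epsilon)N$ links has $b\ge\epsilon N/2$.

Now let $\mathrm{in}(v)=\{\phi_1(v),\dots,\phi_d(v)\}\setminus\{v\}$, for independent uniformly random permutations $\phi_i$ and fixed $d\ge2$. With probability tending to one these permutations generate a transitive group [19], so the network is strongly connected.

Put $m=\lfloor4^{-d-2}N\rfloor$. The probability that some set of $m$ sites contains at least $3m/2$ links is at most

$$
\binom Nm2^{dm}(m/N)^{3m/2}\le(e/4)^m\to0 .
$$

If fewer than $m/4$ seeds had closure $\mathcal N$, the first $m$ sites of that closure would form such a set. So $b\ge m/4$ with high probability. For both kinds of network, the matching upper bound is $\mathcal L^*\le N\ln q$.
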